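\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde O}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Cov}{\mathrm{Cov}}
\begin{document}

\title{\sc Second Order Inference under Progressive Hybrid Censoring with Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A hybrid censored life test ends either at a failure or at a preset time, and the data decide which. We determine the effect of this on the coverage of confidence intervals. For smooth parametric competing risks models we give a closed form correction of the signed likelihood ratio statistic which is standard normal with error $O(n^{-1+\eta})$ for every $\eta>0$. One formula serves for general withdrawal plans and hybrid stopping rules, including generalized progressive hybrid censoring. All it needs to know about the design is which units left at a failure and which were removed by the clock. We then show that the usual methods do not have this accuracy when both endings have appreciable probability. The likelihood ratio interval, its bootstrap versions, the bootstrap-$t$ interval and the plug-in `exact' interval have two-sided coverage errors of order $n^{-1/2}$, and no prior with a Lipschitz log density is probability matching. For two exponential causes we also prove that no interval based on the sufficient statistic is exact.
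\end{abstract}

\noindent {\sc Key Words and Phrases:} Competing risks; progressive hybrid censoring; Edgeworth expansion; signed likelihood ratio; bootstrap; matching prior.

\noindent {\sc AMS Subject Classifications:} 62F25, 62N01, 62E20, 62F40.

\section{\sc Introduction}

A life test can be limited by its duration or by its number of failures. The hybrid schemes of Epstein \cite{epstein} and Childs et al.\ \cite{childs} use both limits. Kundu and Joarder \cite{joarder} allowed units to be withdrawn at each failure, and Cho, Sun and Lee \cite{cho} added a guaranteed number of failures. Each new scheme has been followed by its own distribution theory, mostly for exponential lifetimes; see \cite{BK,BC}.

Koley and Kundu \cite{KK} treated the scheme of \cite{cho} with two competing exponential causes. They derived the distribution of the maximum likelihood estimator (MLE) of each mean and inverted it to obtain an `exact' interval. They compared this interval by simulation with bootstrap and Bayesian intervals, recommended the bootstrap, and left Weibull causes as a harder problem. The distribution of one estimator involves the mean of the other cause, which has to be estimated. So the coverage of all three intervals is unknown. This paper asks how accurate such methods are under hybrid censoring, and whether one method is accurate for all the schemes and for general lifetimes.

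For complete samples the answers are classical. Likelihood ratio limits have one-sided errors of order $n^{-1/2}$, which cancel in a two-sided interval. These errors can be removed by a correction of the signed root \cite{BN}, by the bootstrap \cite{hall,LY} or by a matching prior \cite{WP}. Jeng, Lahiri and Meeker \cite{JLM} proved second order accuracy of the bootstrap under Type-I censoring. For progressive hybrid censoring the asymptotic results known to us are of first order; a recent example is \cite{konar}.

The closest work is in sequential analysis. Woodroofe \cite{wood}, Coad and Woodroofe \cite{CW} and Weng and Coad \cite{WC} correct a pivot by a derivative of the limiting information, and our correction is of the same nature. Their expansions are `very weak', that is, they hold after averaging over a smooth prior. Such an average does not see the $n^{-1/2}$-neighbourhood of the parameter values at which two stopping rules compete, and this neighbourhood is exactly where a test is really hybrid. The dependence of higher order inference on stopping and censoring rules is discussed in \cite{PB,sweeting}, and Chuang and Lai \cite{CL} showed that the ordinary bootstrap is unreliable after group sequential tests. Our Lemma 4 has the form of the martingale expansion of Mykland \cite{myk}, which is stated for smooth test functions. We need it for distribution functions, with a rate, and for statistics that jump when the ending of the test changes.

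Section 2 describes the model. The corrected statistic and the main theorem are in Section 3. Section 4 deals with exact, likelihood ratio and bootstrap intervals, and Section 5 with Bayesian limits. Section 6 has a numerical illustration and Section 7 concludes. The longer proofs are in the Appendix.

\section{\sc Notations, Model Description and Assumptions}

\subsection{\sc Notations}

\begin{tabular}{rl}
$\theta$: & parameter in an open subset of $\mathbb R^p$, with first coordinate $\psi$.\\
$h_c(t;\theta)$: & hazard of cause $c$; $h=\sum_c h_c$ and $H(t)=\int_0^t h$.\\
$s(t,c)$: & $\nabla_\theta\log h_c(t;\theta)$, with components $s_a$; $s_{ab}=\partial s_a/\partial\theta_b$.\\
$Z_j,\ C_j$: & time and cause of the $j$-th failure; $Z_0=0$.\\
$R_j$: & number of units to be withdrawn at $Z_j$.\\
$\gamma_j,\ \mu_j$: & $\gamma_j=n-\sum_{i<j}(1+R_i)$ and $\mu_j=\sum_{i\le j}1/\gamma_i$.\\
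$T^*,\ J$: & termination time and number of observed failures.\\
$\bar g(y)$: & $\sum_c g(t,c)h_c(t)/h(t)$ at $t=H^{-1}(y)$.\\
$\mathcal N,\ \Phi,\ \phi$: & standard normal variable, distribution function and density.
\end{tabular}

\medskip
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. We write $X=\tO(a_n)$ if $|X|\le n^\eta a_n$ w.o.p.\ for every $\eta>0$. The same notation is used for nonrandom $X$. The letter $K$ denotes constants.

\subsection{\sc Model description and assumptions}

There are $n$ independent units and finitely many causes. At the $j$-th failure, $R_j$ survivors chosen at random are withdrawn, where $\sum_{j\le m}(1+R_j)=n$. Time limits $\infty\ge T_0\ge T_1\ge\dots\ge T_m=0$ are fixed in advance, and the limit $T_j$ is in force after $j$ failures. Thus
$$
T^*=\min_{0\le j\le m}\max\{Z_j,T_j\}.
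$$
Every rule built from fixed times and $Z_1,\dots,Z_m$ by maxima and minima, and ending no later than $Z_m$, has this form. Generalized progressive hybrid censoring (GPHC), with $1\le k<m$, is the case $T_j=\infty$ for $j<k$ and $T_j=T$ for $k\le j<m$.

Let $Y(t)$ be the number at risk. The log likelihood is
$$
\ell(\theta)=\sum_{j\le J}\log h_{C_j}(Z_j;\theta)-\int_0^{T^*}Y(t)h(t;\theta)\,dt .
$$
Let $\widehat\theta$ be the MLE, $\widehat\theta_\psi$ the MLE for given $\psi$, and $\widehat I=-\nabla^2\ell(\widehat\theta)$. The signed root is
$$
r=r(\psi)=\mathrm{sign}(\widehat\psi-\psi)\,[2\{\ell(\widehat\theta)-\ell(\widehat\theta_\psi)\}]^{1/2}.
$$
The nominal end of the test, number of failures and information are
$$
y^*=\min_j\max\{\mu_j,H(T_j)\},\qquad d=\max\{j:\mu_j\le y^*\},\qquad
\mathcal I=\frac1n\sum_{j\le d}\overline{ss^\top}(\mu_j).
$$

We consider an arbitrary sequence, indexed by $n$, of designs and of true values $\theta$ in a compact set. Since the sequence is arbitrary, our bounds are uniform. The following are assumed for a fixed $\epsilon>0$.

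\begin{itemize}
\item[(A1)] Each $h_c$ is positive and infinitely differentiable in $(t,\theta)$ for $t>0$, and $H(\infty)=\infty$. For $0<t\le1$, locally uniformly in $\theta$, we have $H\le Kth$, and each $(t\partial_t)^i\partial_\theta^\alpha\log h_c$ is bounded by a power of $2+|\log t|$.
\item[(A2)] $d\ge\epsilon n$, and $\gamma_j\ge\epsilon n$ for $j\le\min(m,d+\epsilon n)$.
\item[(A3)] The eigenvalues of $\mathcal I$ are at least $\epsilon$, and w.o.p.\ $\widehat\theta$ and $\widehat\theta_\psi$ lie within $n^{-1/4}$ of $\theta$.
\item[(A4)] Put $s^\psi=e_1^\top\mathcal I^{-1}s$ and $\partial_y=h^{-1}\partial_t$. There are integers $0<j_1<j_2<j_3<d$, with all four gaps at least $\epsilon n$, such that
$$
\Big|\frac1n\sum_{j_1<j<j_3}\Lambda(\mu_j)\big\{\overline{\partial_ys^\psi}(\mu_j)-(1+R_j)\overline{s^\psi}(\mu_j)\big\}\Big|\ge\epsilon ,
$$
where $\Lambda$ is piecewise linear with values $0,1,0$ at $\mu_{j_1},\mu_{j_2},\mu_{j_3}$.
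\end{itemize}

Exponential, Weibull, gamma, log-logistic and lognormal hazards satisfy (A1). Condition (A2) says that a positive fraction of the units fail and a positive fraction survive. The $R_j$ may otherwise be as large and irregular as one likes. Condition (A4) plays the role of Cram\'er's condition: moving a block of failure times must move the efficient score. It excludes lattice problems, such as the ratio of two exponential rates.

Suppose that the causes are exponential or Weibull with separate parameters, and that $\psi$ is a rate, shape, scale, quantile or reliability of cause 1. Then (A2) implies (A3) and (A4), with a smaller $\epsilon$. Indeed the scores are linearly independent on every interval. In terms of $H_c=\exp(u_c+u_c'\log t)$ the log likelihood is concave and fixing $\psi$ is an affine constraint, so the local maxima found in Lemma 5 are global. Finally $s^\psi=(a+b\log t)1\{c=1\}$, with $(a,b)$ in a compact set not containing zero, and the braces in (A4) equal
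$$
(h_1/h)\{b/(th)-(1+R_j)(a+b\log t)\}.
$$
Whatever the $R_j$, this has the sign of $b$ for small $t$ when $b\neq0$, and the sign of $-a$ on a fixed interval when $b$ is near zero. Compactness gives (A4).

\section{\sc Main Result: One Pivot for the Hybrid Schemes}

Let $N_j$ be the number of units that leave the test at $Z_j$. Thus $N_j=1+R_j$ if $Z_j<T^*$, and $N_j=\gamma_j$ if $Z_j=T^*$. Put $v=\widehat I^{-1}e_1/(e_1^\top\widehat I^{-1}e_1)^{1/2}$ and, evaluating all functions at $\widehat\theta$,
\begin{align*}
\beta(t,c)&=\tfrac16(v^\top s)^3+\tfrac12(v^\top s)\,\mathrm{tr}\big\{(\widehat I^{-1}-vv^\top)\nabla^2h_c/h_c\big\},\\
\omega(t)&=\sum_c\frac{h_c}{h}\,(v^\top s)\,s^\top\big(\widehat I^{-1}-\tfrac12vv^\top\big)\nabla H .
\end{align*}
Define
\begin{equation}\label{rstar}
r^*=r+\sum_{j=1}^J\big\{\beta(Z_j,C_j)-N_j\,\omega(Z_j)\big\}.
\end{equation}

\begin{theorem}
Under (A1)--(A4), for every $\eta>0$,
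$$
\sup_x|P_\theta(r^*\le x)-\Phi(x)|=O(n^{-1+\eta}).
$$
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\noindent{\bf Comment:} The correction does not involve $\psi$, so the confidence limits are likelihood ratio limits with shifted cut-offs. Nor does it involve any limit that was not reached or any withdrawal that was not made. To this order, therefore, a hybrid test may be analysed by (\ref{rstar}) as if the ending that occurred had been fixed in advance. The weights $N_j$ have a simple meaning. The exposure of a unit that leaves at a failure moves with the failure times and is correlated with the score. The exposure of a unit removed by the clock does not move, and such a unit is left out of the sum.

For exponential causes let $D_c$ be the number of failures from cause $c$, $W$ the total time on test, and $W_T$ the part of $W$ due to units removed by the clock. With the logarithms of the rates $\lambda_c$ as parameters and $\psi=\log\lambda_1$,
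\begin{equation}\label{expo}
r^*=r+\frac1{\sqrt{D_1}}\Big\{\frac16-\frac{D_1}{2J}\Big(1-\frac{W_T}{W}\Big)\Big\},\qquad
\frac{r^2}2=D_1\log\frac{D_1}{\lambda_1W}-D_1+\lambda_1W .
\end{equation}

\section{\sc Confidence Intervals}

\subsection{\sc Exact intervals}

We first show that in the model of \cite{KK} an interval based on the MLEs cannot have constant coverage. The use of differential operators for such questions goes back to Wijsman \cite{wijsman} and Linnik \cite{linnik}. The result does not concern conservative or randomized intervals.

\begin{theorem}
Consider two exponential causes under any GPHC scheme, and fix $\lambda_1>0$ and $0<\alpha<1$. No confidence set that is a function of $(D_1,D_2,W)$ covers $\lambda_1$ with probability $1-\alpha$ for all $\lambda_2$ in an open interval. The same is true conditionally on $D_1>0$, or on $D_1D_2>0$.
\end{theorem}
\begin{proof}
Let $\varphi(D_1,D_2,W)$ be the indicator of coverage. The likelihood is proportional to $\lambda_1^{D_1}\lambda_2^{D_2}e^{-(\lambda_1+\lambda_2)W}$. Exactness therefore reads $\sum_{j=0}^m\lambda_2^j\int e^{-\lambda_2w}u_j(dw)=0$, for signed measures $u_j$ on $[0,\infty)$ that are free of $\lambda_2$. By uniqueness of Laplace transforms, $\sum_ju_j^{(j)}=0$ in the sense of distributions.

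If $W<T$, the test ended at $Z_m$. So on $w<T$ the law is that of progressive Type-II censoring, with $W$ gamma and $D_2$ an independent binomial. On $(-\infty,T)$ this gives $u_j(dw)=b_j(w)w_+^{m-1}e^{-\lambda_1w}dw$. Here $b_j$ is a positive constant times $\varphi(m-j,j,w)-(1-\alpha)$, or is zero if the conditioning excludes $j$. Each $b_j$ takes at most two values, and $b_1$ is never zero.

Suppose that $b_i$ is a.e.\ constant on $(0,T)$ for all $i>j$. Integrating the equation $j$ times shows that $u_j$ has a continuous density there, so $b_j$ is a.e.\ constant too. By downward induction all the $b_j$ are constant. Then $w_+^{m-1}e^{-\lambda_1w}$ solves a nontrivial homogeneous linear differential equation with constant coefficients on $(-\infty,T)$. All solutions of such an equation are analytic, and this function is not analytic at zero.
\end{proof}

\subsection{\sc Likelihood ratio, bootstrap and plug-in intervals}

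From here on we take a GPHC scheme in which $Z_m$ and $T$ really compete:
\begin{itemize}
\item[(B)] $k\le m-\epsilon n$, $\gamma_m\ge\epsilon n$, and $R_j\le1/\epsilon$ for $m-\epsilon n\le j<m$. With $\sigma^2=n\sum_{i\le m}\gamma_i^{-2}$, the quantity $\delta=\sqrt n\{H(T)-\mu_m\}/\sigma$ is bounded. Condition (A3) holds for all parameter sequences within $\tO(n^{-1/2})$ of $\theta$.
\end{itemize}
The test then ends at $Z_m$ with probability $\Phi(\delta)+o(1)$.

Make a linear change of parameter that multiplies $\psi$ by a positive constant and turns $\mathcal I$ into the identity. Write $H_a=\partial H/\partial\theta_a$ and
\begin{equation}\label{zero}
\beta_0=\tfrac16s_1^3+\tfrac12s_1\sum_{b\ge2}(s_b^2+s_{bb}),\qquad
\omega_0=\tfrac12\overline{s_1^2}\,H_1+\sum_{b\ge2}\overline{s_1s_b}\,H_b .
\end{equation}
With all functions evaluated at time $T$, put
$$
\rho=-\frac{H_1}\sigma,\qquad \varrho^2=\sum_{b\ge2}\frac{H_b^2}{\sigma^2},\qquad
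\kappa_1=\frac{\gamma_m}n\,\omega_0,\qquad \kappa_2=\frac{\gamma_m}n\,\sigma\,\overline{s_1^2},
$$
and $\sigma_0^2=1-\rho^2$, $\sigma_1^2=\sigma_0^2+\varrho^2$. The Appendix shows that $\sigma_0$ is bounded away from zero and that $\varrho^2\le\sigma_0^2+o(1)$.

For a function $S$ of the data and $\psi$, let $F_\theta$ be its exact distribution function under the hybrid scheme. A bootstrap or plug-in interval consists of the $\psi$ for which $\widehat p=F_{\widetilde\theta}(S)$ lies between $\Phi(-z)$ and $\Phi(z)$. We consider three choices.
\begin{itemize}
\item[(i)] $S$ is $r$ or the Wald statistic $(\widehat\psi-\psi)/(e_1^\top\widehat I^{-1}e_1)^{1/2}$, and $\widetilde\theta=\widehat\theta$.
\item[(ii)] $S$ is as in (i), and $\widetilde\theta=\widehat\theta_\psi$.
\item[(iii)] $S=\widehat\psi-\psi$ and $\widetilde\theta=\widehat\theta_\psi$.
\end{itemize}
Choice (iii) is the interval of \cite{KK} with the other mean replaced by its MLE. Their conditioning on $D_1>0$ has an exponentially small effect here. Put $\Psi_x(u,w)=\kappa_1\Phi(u/w)$ in cases (i) and (ii), and in case (iii) put
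$$
\Psi_x(u,w)=\kappa_1\Phi(u/w)-\tfrac12\kappa_2\,x\,E(u+w\mathcal N)^+ .
$$

\begin{theorem}
Assume (A1)--(A4) and (B). For fixed $z>0$,
$$
P(|r|\le z)=2\Phi(z)-1+\frac{\kappa_1\phi(z)}{\sqrt n}\Big\{\Phi\Big(\frac{\rho z-\delta}{\sigma_0}\Big)-\Phi\Big(\frac{-\rho z-\delta}{\sigma_0}\Big)\Big\}+\tO(n^{-3/4}).
$$
For fixed $x$, with $\iota=2$ in case (i) and $\iota=1$ in cases (ii) and (iii),
$$
P\{\widehat p\le\Phi(x)\}=\Phi(x)+\frac{\phi(x)}{\sqrt n}\big\{\Psi_x(\rho x-\delta,\sigma_0)-\Psi_x(\iota\rho x-\delta,\sigma_1)\big\}+\tO(n^{-3/4}).
$$
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\noindent{\bf Comment:} These errors do not cancel in two-sided intervals. Suppose that the constants converge. The likelihood ratio error is nonzero whenever $\kappa_1\rho\ne0$. In cases (i) and (ii) the two-sided coefficient of $n^{-1/2}$ at $\delta=0$ is
$$
2\kappa_1\phi(z)\{\Phi(\rho z/\sigma_0)-\Phi(\iota\rho z/\sigma_1)\}.
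$$
It is nonzero in case (i) if $\kappa_1\rho\neq0$, because $\sigma_1\le\sqrt2\sigma_0$, and in case (ii) if $\kappa_1\rho\varrho\ne0$. In case (iii) the two-sided coefficient has integral $\frac12z\phi(z)\kappa_2\varrho^2$ over $\delta$. Each coefficient is analytic in $\delta$, so unless it vanishes identically its zeros are isolated. For two exponential causes $\kappa_1,\kappa_2,|\rho|$ and $\varrho$ are all bounded away from zero. In the model of \cite{KK}, all these intervals thus have coverage error of exact order $n^{-1/2}$, except at isolated values of $\delta$.

The reason is that $\delta$ cannot be estimated consistently. A simulation of the hybrid scheme mixes the two endings in the wrong proportions. The statistic $r^*$ never estimates $\delta$.

\section{\sc Bayesian Analysis}

In regular problems a suitable prior gives credible limits with coverage error $o(n^{-1/2})$. Under hybrid censoring this cannot be achieved uniformly, even by a prior that depends on $n$ and on the design.

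We keep the coordinates of Section 4.2, and put $\theta_t=\theta+te_1/\sqrt n$. Let $\pi_n$ be prior densities whose logarithms are Lipschitz on a ball of fixed radius about $\theta$, uniformly in $n$. Assume that under each $\theta_t$ the posterior mass at distance more than $n^{-1/4}$ from $\theta_t$ is $\tO(1/n)$. The Beta-Gamma priors of \cite{KK} satisfy these conditions. Let $q_t$ be the posterior probability that $\psi$ exceeds its value at $\theta_t$.

\begin{theorem}
Assume (A1)--(A4) and (B), with $|\kappa_1\rho|$ bounded away from zero. For every such sequence of priors there are real numbers $x$ and $t$ with
$$
\limsup_n\sqrt n\,\big|P_{\theta_t}\{q_t\le\Phi(x)\}-\Phi(x)\big|>0 .
$$
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\section{\sc Data Analysis}

The mortality data analysed in \cite{KK} have $D_1=7$, $D_2=18$ and $W=28962$. The test ended at a failure, so $W_T=0$. The correction in (\ref{expo}) is $0.010$ for the first rate and $-0.046$ for the second. Solving $r^*=\pm1.96$ gives, to three figures, the 95\% intervals $(2130,\,9580)$ and $(1060,\,2690)$ for the two means. The `exact' intervals reported in \cite{KK} are $(2018,\,10397)$ and $(1018,\,2790)$.

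\section{\sc Conclusion}

Second order inference under progressive hybrid censoring does not need a separate distribution theory for each scheme. The statistic (\ref{rstar}) covers them together, with Weibull and other causes and with nuisance parameters. The standard methods that reproduce the scheme at an estimated parameter lose an order of accuracy precisely when the scheme is hybrid. Apart from Theorem 2 our results are asymptotic, and they do not rank the methods at a given small $n$. We have not treated withdrawal plans that change with the clock, or tests in which a vanishing fraction of the units fail.

\section*{Appendix: The Proofs of Theorems 1, 3 and 4}

\subsection*{Preliminaries}

We measure time on the scale $y=H(t;\theta)$ and regard functions of $t$ as functions of $y$. Imagine the test continued to its $m$-th failure. Then (see \cite{BC})
$$
y_j=H(Z_j)=\sum_{i\le j}E_i/\gamma_i,\qquad \tau=H(T^*)=\min_j\max\{y_j,H(T_j)\},
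$$
with independent standard exponential $E_i$. Given the $y_j$, the causes are independent, with probabilities $h_c/h$.

Fix any integer $l$ with $\sqrt n\log^2n\le d-l=\tO(\sqrt n)$, and put $l'=\min(m,2d-l)$. By Bernstein's inequality, w.o.p.\ $|y_j-\mu_j|\le n^{-1/2}\log n$ for all $j\le l'$. On this event $|\tau-y^*|\le n^{-1/2}\log n$, and $y_{l+1}<\tau\le y_{l'}$. We may therefore replace $m$ by $l'$, and $T_0,\dots,T_l$ by $\infty$. From now on
$$
\epsilon n\le\gamma_j\le n,\qquad l<J\le m,\qquad m-l=\tO(\sqrt n).
$$

Call $g(y,c)$ \emph{admissible} if it is a polynomial, with bounded coefficients, in the $\theta$-derivatives of $\log h_c$. By (A1), $|\log t|\le K(1+|\log y|)$, and $y\partial_y$ is a bounded multiple of $t\partial_t$. Hence, for bounded $y$,
\begin{equation}\label{log}
|g|+|\bar g|+y|\bar g'|\le K(1+|\log y|)^K .
\end{equation}
Since $\tau$ is bounded w.o.p., we may cut $g$ off smoothly for large $y$. The variables in Lemmas 1--4 then have all moments bounded by powers of $n$, so exceptional events can be ignored in expectations. Put
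$$
A(g)=\int_0^\tau Y\bar g\,dy,\qquad M(g)=\sum_{j\le J}g(y_j,C_j)-A(g),\qquad \nu(g)=\frac1n\sum_{j\le l}\bar g(\mu_j),
$$
$$
U(g)=n^{-1/2}M(g),\qquad A^\circ(g)=n^{-1/2}\{A(g)-n\nu(g)\}.
$$
Both $r$ and $r^*$ are unchanged by a linear change of parameter that multiplies $\psi$ by a positive constant. So we may take $\nu(ss^\top)$ to be the identity. This normalization differs from that of Section 4.2 by $\tO(n^{-1/2})$. Write $U_a=U(s_a)$, $U=(U_1,U')=(U_1,\dots,U_p)$ and $A_{ab}=A^\circ(s_as_b)$. Let $L$ be a finite vector of variables $U(g)$ and $A^\circ(g)$, containing all those needed below. Let $B$ be the fraction of the $n$ units removed by the clock.

\medskip\noindent\emph{The end of the test.} Put $V=\sqrt n(y_l-\mu_l)$. For real $v$ and $j\ge l$ define
$$
y_j(v)=\mu_l+\frac v{\sqrt n}+\sum_{l<i\le j}\frac{E_i}{\gamma_i},
$$
and let $\tau(v)$ and $B(v)$ be the resulting values of $\tau$ and $B$. The scaled exposure after the $l$-th failure is
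$$
X(v)=n^{-1/2}\sum_{j>l}(1+R_j)\big[\min\{y_j(v),\tau(v)\}-y_l(v)\big].
$$
These random functions are independent of the first $l$ failures, and $B=B(V)$. Their means are denoted by $\bar X(v)$ and $\bar B(v)$. If the test ends at a failure, a small change of $v$ moves all exit times equally. If it ends by the clock, the exit times of $nB(v)$ units stay fixed. Hence $X$ is Lipschitz and
\begin{equation}\label{key}
X'(v)=-B(v),\qquad \bar X'(v)=-\bar B(v)\qquad\text{for almost all }v .
\end{equation}
This identity is what allows all stopping rules to be treated together.

Clearly $\sup_vX(v)=\tO(1)$. Also $X(v)$ is $\sqrt n$-Lipschitz in $(y_j(v))_{j>l}$ for the maximum norm, and these times are within $\tO(n^{-3/4})$ of their means. So $\sup_v|X(v)-\bar X(v)|=\tO(n^{-1/4})$.

Let $\mathcal P$ be the unit Poisson process with gaps $E_{l+1},E_{l+2},\dots$, and put $\mathcal W(x)=n^{-1/2}\mathcal P(\sqrt nx)-x$. Then $\mathcal W=\tO(n^{-1/4})$ uniformly for $0\le x\le\tO(1)$, and $\mathcal P(\sqrt nX(V))=J-l$. Optional stopping gives $E\,\mathcal W(X(v))=0$.

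\medskip\noindent\emph{Coefficients.} Put $n_j=1+R_j$ for $j<l$, and $n_l=\gamma_l$. Define vectors $\mathbf a_i,\mathbf b,\mathbf c,\Xi_0,\Xi_1$ coordinate by coordinate. For a coordinate $U(g)$ of $L$, take $\mathbf a_i=-\bar g(\mu_i)$, $\mathbf b=0$ and $\mathbf c=\bar g(\mu_l)$, and let $\Xi_0$ and $\Xi_1$ be the sums of $n^{-1/2}\{g(y_j,C_j)-\bar g(y_j)\}$ over $j\le l$ and over $l<j\le J$. For a coordinate $A^\circ(g)$, take
$$
\mathbf a_i=\gamma_i^{-1}\sum_{j=i}^ln_j\bar g(\mu_j),\qquad \mathbf b=\bar g(\mu_l),\qquad \mathbf c=\Xi_0=\Xi_1=0 .
$$

\begin{lemma}
Put $L_0=n^{-1/2}\sum_{i\le l}\mathbf a_i(E_i-1)+\Xi_0$ and
$$
\Delta=\mathbf b\{X(V)-\bar X(V)\}+\mathbf c\,\mathcal W(X(V))+\Xi_1 .
$$
Then $L=L_0+\mathbf b\bar X(V)+\Delta+\tO(n^{-1/2})$, with $L_0=\tO(1)$ and $\Delta=\tO(n^{-1/4})$.
\end{lemma}
\begin{proof}
After $y_l$ the function $\bar g$ equals $\bar g(\mu_l)+\tO(n^{-1/2})$. This part of the test therefore contributes $\mathbf bX(V)+\mathbf c\,\mathcal W(X(V))+\Xi_1+\tO(n^{-1/2})$.

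For the earlier part we use, uniformly in $j$, that $\mu_j\asymp j/n$, $y_j-\mu_j=\tO(\sqrt j/n)$, $\log(y_j/\mu_j)=\tO(j^{-1/2})$ and $\log(y_{j+1}/y_j)=\tO(1/j)$. With $G(y)=\int_0^y\bar g$, the earlier part of $A(g)$ is $\sum_{j\le l}n_jG(y_j)$, where $\sum n_j=n$. By (\ref{log}),
$$
G(y_j)=G(\mu_j)+\bar g(\mu_j)(y_j-\mu_j)+\tO(1/n),
$$
$$
\sum_{j\le l}n_jG(\mu_j)=\sum_{j\le l}\gamma_j\int_{\mu_{j-1}}^{\mu_j}\bar g=n\nu(g)+\tO(1).
$$
This proves the claim for $A^\circ(g)$. The earlier part of $M(g)$ is
$$
\sqrt n\,\Xi_0+\sum_{j\le l}\Big\{\bar g(y_j)-\gamma_j\int_{y_{j-1}}^{y_j}\bar g\Big\}
=\sqrt n\,\Xi_0+\sum_{2\le j\le l}\bar g(y_{j-1})(1-E_j)+\tO(1).
$$
Replacing $\bar g(y_{j-1})$ by $\bar g(\mu_j)$ leaves a martingale with predictable coefficients $\tO(j^{-1/2})$. After truncating these, Burkholder's inequality shows that it is $\tO(1)$. The bounds on $L_0$ and $\Xi_1$ follow from the inequalities of Bernstein and Hoeffding, since $\max|\mathbf a_i|=\tO(1)$.
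\end{proof}

The conditional covariance of $\Xi_0$ given the times has entries $\nu(gg')-\nu(\bar g\,\overline{g'})+\tO(n^{-1/2})$, for admissible $g$ and $g'$. Let $(L_0^*,V^*)$ be the Gaussian vector obtained by replacing the $E_i-1$ with independent standard normals, and $\Xi_0$ with an independent centred normal vector having the leading part of this covariance. Put
$$
L^*=L_0^*+\mathbf b\bar X(V^*),\qquad B^*=\bar B(V^*).
$$
Coordinates of $L^*$ are starred. We have $\Cov\{U^*(g),U^*(g')\}=\nu(gg')$, so $U^*$ is standard normal. Write $E_x$ for expectation given $U_1^*=x$.

Call $f$ \emph{tame} if, for some $K$, the function $f$ and each of its derivatives is bounded by $\tO(1)(1+|x|)^K$. Lemmas 2 and 4 concern
\begin{equation}\label{S}
S=U_1+n^{-1/2}\{f(L)+\kappa B\},\qquad f\text{ tame},\quad\kappa\text{ bounded and nonrandom}.
\end{equation}

\begin{lemma}
For all $\eta>0$ and $K$, $\sup_{|\xi|\ge n^\eta}|Ee^{\im\xi S}|=O(n^{-K})$. The correlation of $U_1^*$ and $V^*$ is bounded away from $\pm1$.
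\end{lemma}
\begin{proof}
Let $\mathcal G$ be generated by all the causes, the $y_j$ with $j\le j_1$ or $j\ge j_3$, and the relative positions of the other $y_j$, $j\neq j_2$, within $(y_{j_1},y_{j_2})$ or $(y_{j_2},y_{j_3})$. Then $B$ and $V$ are $\mathcal G$-measurable. The only free variable is $\zeta=\sqrt n(y_{j_2}-\mu_{j_2})$. For $j_1<j<j_3$, the time $y_j$ is affine in $y_{j_2}$, with slope $\Lambda(\mu_j)+\tO(n^{-1/2})$. Up to a constant, the conditional log density of $\zeta$ is
\begin{align*}
\chi(\zeta)={}&(j_2-j_1-1)\log(y_{j_2}-y_{j_1})+(j_3-j_2-1)\log(y_{j_3}-y_{j_2})\\
&+\sum_{j_1<j<j_3}\big\{\log(h_{C_j}/h)(y_j)-(1+R_j)y_j\big\}.
\end{align*}
Take a small $\eta'<\eta/2$. The following statements hold, for $|\zeta|\le3n^{\eta'}$, on an event in $\mathcal G$ of overwhelming probability.

First, the moving times stay in a compact subset of $(0,\infty)$, so each derivative of $\chi$ of order at least two is bounded. The conditional probability of $|\zeta|>n^{\eta'}$ is $O(n^{-K})$. It follows that $\chi'=O(n^{\eta'})$. Otherwise $\chi'$ would be large and of one sign throughout, and a unit translate of $[-n^{\eta'},n^{\eta'}]$ would have probability above one. The bound on $\chi''$ also implies that the density is bounded on this interval.

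Second, the part of $M(g)$ that depends on $\zeta$ is
$$
\sum_{j_1<j<j_3}\{g(y_j,C_j)-(1+R_j)G(y_j)\},
$$
and $A(g)$ is similar. As $\sum(1+R_j)\le n$, the $i$-th derivative of $L$ in $\zeta$ is $O(n^{(1-i)/2})$ for $i\ge1$, and $L=O(n^{\eta'})$. At the observed $\zeta$, Hoeffding's inequality for the causes shows that $dU_1/d\zeta$ differs by $\tO(n^{-1/2})$ from the average in (A4) with $s_1$ in place of $s^\psi$. Up to an error of the same order, $s_1$ is a multiple of $s^\psi$ by a factor bounded away from zero. Since the second derivative is $O(n^{-1/2})$, $|dU_1/d\zeta|$ is bounded below on the whole interval. For small $\eta'$ the same holds for $|dS/d\zeta|$, and each derivative of $S$ is bounded.

Now insert into $E(e^{\im\xi S}\mid\mathcal G)$ a smooth cutoff that equals one for $|\zeta|\le n^{\eta'}$ and zero for $|\zeta|\ge2n^{\eta'}$. Integrating by parts $i$ times bounds the result by $O\{(n^{\eta'}/|\xi|)^i\}$. This proves the first claim.

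If the correlation tended to $\pm1$ along a subsequence, then by Lemma 1, $U_1$ minus a nonrandom multiple of $V$ would tend to zero in probability. This is impossible, because given $\mathcal G$ the variable $V$ is fixed, $\zeta$ has a bounded density, and $|dU_1/d\zeta|$ is bounded below.
\end{proof}

\begin{lemma}
For tame $f$ there is $K$ such that, uniformly in $\xi$,
$$
E\{e^{\im\xi U_1}f(L)B\}=E\{e^{\im\xi U_1^*}f(L^*)B^*\}+\tO(n^{-1/2})(1+|\xi|)^K .
$$
The same holds with $B$ and $B^*$ deleted.
\end{lemma}
\begin{proof}
Write $F(L)=e^{\im\xi U_1}f(L)$. Powers of $1+|\xi|$ are left out of the error terms.

\emph{Step 1.} Expand $F$ about $L_1=L_0+\mathbf b\bar X(V)$. By Lemma 1,
$$
F(L)=F(L_1)+\nabla F(L_1)\cdot\Delta+\tO(n^{-1/2}).
$$
Given all the times and the first $l$ causes, $\Xi_1$ has mean zero. Therefore
\begin{equation}\label{step}
E\{F(L)B\}=E\{F(L_1)\bar B(V)\}+E\{\nabla F(L_1)\cdot\mathbf k(V)\}+\tO(n^{-1/2}),
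\end{equation}
where $\mathbf k(v)=E[B(v)\{\mathbf b(X-\bar X)(v)+\mathbf c\,\mathcal W(X(v))\}]$. If $B$ is deleted, the corresponding $\mathbf k$ is zero. By (\ref{key}), $\mathbf k=-\mathbf K'$ a.e., where
$$
\mathbf K(v)=\tfrac12\mathbf b\,\mathrm{Var}\,X(v)+\mathbf c\,E\int_0^{X(v)}\mathcal W(x)\,dx .
$$
The lower limit of integration may be replaced by $\bar X(v)$, because $E\,\mathcal W(x)=0$. Hence $\sup|\mathbf K|=\tO(n^{-1/2})$.

\emph{Step 2.} We show that $(L_0,V)$ may be replaced by $(L_0^*,V^*)$ on the right of (\ref{step}), with error $\tO(n^{-1/2})$. Both integrands are smooth in $L_0$, with bounds uniform in $V$. Cut them off at $|L_0|,|V|\le n^\eta$, smoothly in $L_0$, and take Fourier transforms in $L_0$. These decay faster than any power of the frequency $\mathbf t$. So it suffices to prove that the complex measures $E(e^{\im\mathbf t\cdot L_0};V\in dv)$ and $E(e^{\im\mathbf t\cdot L^*_0};V^*\in dv)$ differ on $|v|\le n^\eta$ by at most $n^{-1/2+K\eta}(1+|\mathbf t|)^4$ in total variation.

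Given the times, $\Xi_0$ is a sum of independent centred terms of size $\tO(n^{-1/2})$. Its conditional characteristic function is thus within $\tO(n^{-1/2})(1+|\mathbf t|)^3$ of that of its Gaussian replacement. Once this factor is removed, the Fourier transforms of the two measures at $u$ are
$$
\prod_{i\le l}\frac{e^{-\im z_i}}{1-\im z_i}\quad\text{and}\quad\prod_{i\le l}e^{-z_i^2/2},\qquad z_i=n^{-1/2}(\mathbf t\cdot\mathbf a_i+un/\gamma_i).
$$
They differ by at most $K\sum|z_i|^3$. For $|u|\ge n^\eta(1+|\mathbf t|)$ both are bounded by $(1+u^2/4n)^{-l/2}$, whose integral over that range is smaller than any power of $1/n$. Fourier inversion gives the required bound.

\emph{Step 3.} In the Gaussian model the last expectation in (\ref{step}) is $-\int\mathbf K'\cdot\mathbf w\,dv$, where $\mathbf w(v)$ is $E\{\nabla F(L^*)\mid V^*=v\}$ times the density of $V^*$. Since $\mathrm{Var}\,V^*\asymp1$ and $\bar X$ is Lipschitz, $\int|\mathbf w'|=\tO(1)$. Integration by parts shows that this term is $\tO(n^{-1/2})$.
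\end{proof}

\begin{lemma}
Let $a(x)=E_xA_{11}^*$ and $Q^*=f(L^*)+\kappa B^*$. If $S$ is given by (\ref{S}) up to an error $\tO(1/n)$, then uniformly in $x$
$$
P(S\le x)=\Phi(x)-\frac{\phi(x)}{\sqrt n}\Big\{\frac{\nu(s_1^3)}6(x^2-1)+\frac{xa(x)-a'(x)}2+E_xQ^*\Big\}+\tO(1/n).
$$
\end{lemma}
\begin{proof}
Let $|\xi|\le n^\eta$ with $\eta<1/8$, and $z=\xi s_1/\sqrt n$. Then
$$
\mathcal E=\exp\{\im\xi U_1-A(e^{\im z}-1-\im z)\}
$$
is the value at $\tau$ of the exponential local martingale of the marked point process of failures. Stop it when $A(s_1^2)$ reaches $n+n^{3/4}$, which w.o.p.\ does not happen. The stopped process is bounded by $2e^{\xi^2/2}$, so it has mean one. By Taylor expansion,
$$
e^{-\xi^2/2}\mathcal E=e^{\im\xi U_1}\Big[1-\frac{(\im\xi)^2A_{11}}{2\sqrt n}-\frac{(\im\xi)^3\nu(s_1^3)}{6\sqrt n}\Big]+\tO(1/n)(1+|\xi|)^K .
$$
Take expectations, expand $e^{\im\xi(S-U_1)}$, and apply Lemma 3. For $S$ given exactly by (\ref{S}) we get
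$$
Ee^{\im\xi S}=e^{-\xi^2/2}+\frac1{\sqrt n}E\Big[e^{\im\xi U_1^*}\Big\{\im\xi Q^*+\frac{(\im\xi)^2}2A_{11}^*+\frac{(\im\xi)^3}6\nu(s_1^3)\Big\}\Big]+O(n^{-1+K\eta}).
$$
The main terms form the Fourier--Stieltjes transform of the stated expansion.

By Lemma 2, the variance of $V^*$ given $U_1^*$ is bounded below. Writing $a(x)$ and $E_xQ^*$ as integrals over the value of $V^*$, we see that they are smooth, with each derivative bounded by $\tO(1)$ times a polynomial. So the expansion has a bounded derivative, and its transform is smaller than any power of $1/n$ for $|\xi|\ge n^\eta$. By Lemma 2 the same is true of $Ee^{\im\xi S}$. For $|\xi|\le n^{-2}$ the transforms differ by $\tO(1)|\xi|$. Esseen's smoothing inequality with cutoff $n$ now gives the result. An additional error $\tO(1/n)$ in $S$ is harmless because the expansion has a bounded derivative.
\end{proof}

Put $k_{abe}=\nu(s_as_bs_e+s_as_{be}+s_bs_{ae}+s_es_{ab})$ and
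$$
\Pi(u)=\tfrac12\sum\{U(s_{ab})-A_{ab}\}u_au_b-\tfrac16\sum k_{abe}u_au_bu_e .
$$
Subscripts on $\Pi$ denote derivatives.

\begin{lemma}
$r=U_1+n^{-1/2}Q+\tO(1/n)$, where $Q=\{\Pi(U)-\Pi(0,U')\}/U_1$ is a quadratic polynomial in $L$.
\end{lemma}
\begin{proof}
The first two derivatives of $\ell$ at $\theta$ are $M(s_a)$ and $M(s_{ab})-A(s_as_b)$. By Lemma 1 the third is $-nk_{abe}+\tO(\sqrt n)$. By (A1) the fourth is $\tO(n)$ uniformly near $\theta$. So for $u=\tO(1)$,
\begin{equation}\label{lan}
\ell(\theta+u/\sqrt n)-\ell(\theta)=U\cdot u-|u|^2/2+n^{-1/2}\Pi(u)+\tO(1/n),
\end{equation}
and this may be differentiated twice. For $|u|\le Kn^{1/4}$ the Hessian is minus the identity up to $\tO(n^{-1/4})$. This ball therefore contains exactly one stationary point $\widehat u=U+n^{-1/2}\nabla\Pi(U)+\tO(1/n)$, and exactly one constrained stationary point $(0,U')+\tO(n^{-1/2})$. By (A3) these are the MLEs.

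The profile log likelihood $\ell_P(u_1)$ satisfies $-\ell_P''(u_1)=1-n^{-1/2}\Pi_{11}(u_1,U')+\tO(1/n)$, and $r^2=-2\widehat u_1^2\int_0^1t\,\ell_P''(t\widehat u_1)dt$. Hence
\begin{equation}\label{ru}
r=\widehat u_1-n^{-1/2}U_1\int_0^1t\,\Pi_{11}(tU_1,U')\,dt+\tO(1/n).
\end{equation}
Substituting for $\widehat u_1$ and integrating by parts gives $Q=\int_0^1\Pi_1(tU_1,U')dt$, as claimed.
\end{proof}

\subsection*{Proof of Theorem 1}

Since $H_a(y)=\int_0^y\bar s_a$, we have $\sum_{i\le j}\bar s_a(\mu_i)/\gamma_i=H_a(\mu_j)+\tO(1/n)$. Up to errors $\tO(1/n)$, which we omit, it follows that $\Cov(V^*,U_a^*)=-H_a(\mu_l)$. Likewise the $A^\circ(g)$ coordinate of $L_0^*$ has covariance $-n^{-1}\sum_{j\le l}n_j(\bar gH_a)(\mu_j)$ with $U_a^*$. Put
$$
\mathcal D_a(g)=-\frac1n\sum_{j\le l}n_j(\bar gH_a)(\mu_j)+(\bar gH_a)(\mu_l)\,E_xB^* .
$$
Gaussian regression, Gaussian integration by parts and (\ref{key}) give
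$$
a'(x)=\mathcal D_1(s_1^2),\qquad E_x(A_{1b}^*U_b^*)=\mathcal D_b(s_1s_b)\quad(b\ge2).
$$
Also $E_xU^*(s_{11})=\nu(s_1s_{11})x$ and $E_x\{U^*(s_{1b})U_b^*\}=\nu(s_bs_{1b})$. For the polynomial $Q$ of Lemma 5 we obtain
\begin{align*}
E_xQ^*&=\frac{x^2}2\nu(s_1s_{11})-\frac x2a(x)-\frac{x^2}6k_{111}+\sum_{b\ge2}\Big\{\nu(s_bs_{1b})-\mathcal D_b(s_1s_b)-\frac{k_{1bb}}2\Big\}\\
&=-\frac{x^2}6\nu(s_1^3)-\frac x2a(x)-\sum_{b\ge2}\Big\{\mathcal D_b(s_1s_b)+\frac12\nu(s_1s_b^2+s_1s_{bb})\Big\}.
\end{align*}
Recall (\ref{zero}), and put $b_0=\nu(\beta_0)-n^{-1}\sum_{j\le l}n_j\omega_0(\mu_j)$. By Lemma 4, any $S=r+n^{-1/2}\{f(L)+\kappa B\}+\tO(1/n)$ with $f$ tame satisfies
\begin{equation}\label{master}
P(S\le x)=\Phi(x)+\frac{\phi(x)}{\sqrt n}\big[b_0+\{\omega_0(\mu_l)-\kappa\}E_xB^*-E_xf(L^*)\big]+\tO(1/n).
\end{equation}

It remains to expand the correction in (\ref{rstar}). Both $\widehat\theta-\theta$ and the difference of $\widehat I/n$ from the identity are $\tO(n^{-1/2})$. So
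$$
\sqrt n(r^*-r)=\frac1n\sum_{j\le J}\{\beta_0(y_j,C_j)-N_j\omega_0(y_j)\}+\tO(n^{-1/2}).
$$
By Lemma 1 the first sum contributes $\nu(\beta_0)+\tO(n^{-1/2})$. By (\ref{log}), $\omega_0'$ grows at most like a power of $|\log y|$. We may thus replace $\omega_0(y_j)$ by $\omega_0(\mu_{\min(j,l)})$, with error $\tO(n^{-1/2})$. Finally $\sum_{l\le j\le J}N_j=\gamma_l-nB$. Therefore
$$
r^*=r+n^{-1/2}\{b_0+\omega_0(\mu_l)B\}+\tO(1/n),
$$
and the bracket in (\ref{master}) vanishes. \qed

\subsection*{Proof of Theorem 3}

Both estimators lie w.o.p.\ in a ball about $\theta$ of nonrandom radius $\tO(n^{-1/2})$. On this ball $\delta=\tO(1)$, and (A2)--(A4) hold with a smaller $\epsilon$. Choose one $l$, with $l'=m$, for the whole ball.

By (B), $\gamma_j=\gamma_m+\tO(\sqrt n)$ for $j>l$. Also $y_m(v)-H(T)=n^{-1/2}(v-\sigma\delta)+\tO(n^{-3/4})$. For $|v|\le\log n$ it follows that
$$
\bar X(v)=\frac{m-l}{\sqrt n}-\frac{\gamma_m}n(v-\sigma\delta)^++\tO(n^{-1/4}),\qquad
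\bar B(v)=\frac{\gamma_m}n1\{v>\sigma\delta\}+\tO(n^{-1/2}),
$$
the second outside an interval of length $\tO(n^{-1/4})$. Put $\rho_a=-H_a/\sigma$, evaluated at time $T$. Up to $\tO(n^{-1/2})$, the variable $V^*$ has variance $\sigma^2$ and correlation $\rho_a$ with $U_a^*$. With Lemma 2 and Bessel's inequality, this proves the claims about $\sigma_0$ and $\varrho$ in Section 4.2. For bounded $x$ it also gives
\begin{equation}\label{EB}
\omega_0(\mu_l)E_xB^*=\kappa_1\Phi\{(\rho x-\delta)/\sigma_0\}+\tO(n^{-1/4}),
\end{equation}
$$
a(x)=(\text{affine in }x)-\kappa_2E(\rho x-\delta+\sigma_0\mathcal N)^++\tO(n^{-1/4}).
$$
The first assertion follows from (\ref{master}) and (\ref{EB}).

By (\ref{ru}), the Wald statistic $\widehat u_1\{-\ell_P''(\widehat u_1)\}^{1/2}$ equals $r+n^{-1/2}k_{111}U_1^2/6+\tO(1/n)$. Likewise $\widehat u_1=r+n^{-1/2}f(L)+\tO(1/n)$, where $f(L)$ is $-A_{11}U_1/2$ plus a quadratic form in $U$ and $U(s_{11})$. Take $S=\widehat u_1$ in case (iii). In all three cases (\ref{master}) gives, for bounded $x$,
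\begin{equation}\label{F}
F_\theta(x)=\Phi(x)+n^{-1/2}\phi(x)\{P_\theta^\circ(x)+\Psi_x(\rho x-\delta,\sigma_0)\}+\tO(n^{-3/4}),
\end{equation}
where $P_\theta^\circ$ is a quadratic polynomial with coefficients $\tO(1)$.

This holds uniformly on the ball. Since $l$ is fixed, (A1) shows that the coefficients of $P_\theta^\circ$, and $\kappa_1,\kappa_2,\rho$, change by $\tO(n^{-1/2})$ when $\theta$ is replaced by $\widetilde\theta$. But $\delta$ changes to $\delta-\sum'\rho_aU_a+\tO(n^{-1/2})$, where $\sum'$ runs over all $a$ in case (i) and over $a\ge2$ otherwise. So w.o.p.\ the event $\widehat p\le\Phi(x)$ lies between the two events
$$
S+n^{-1/2}\Big\{P^\circ_\theta(x)+\Psi_x\Big(\rho x-\delta+{\sum}'\rho_aU_a,\ \sigma_0\Big)\Big\}\le x\pm n^{-3/4+\eta}.
$$
In case (iii) the factor that converts $\widehat\psi-\psi$ into $\widehat u_1$ also changes with the parameter. This adds to the braces a linear form in $U'$, whose $E_x$-mean is zero. The braces are a tame function of $U$, and
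$$
E_x\Psi_x\Big(\rho x-\delta+{\sum}'\rho_aU_a^*,\ \sigma_0\Big)=\Psi_x(\iota\rho x-\delta,\sigma_1).
$$
By (\ref{master}), the $E_x$-mean of the braces is subtracted from the braces in (\ref{F}). This is the second assertion. \qed

\subsection*{Proof of Theorem 4}

Put $g_n(u)=\sqrt n\{\log\pi_n(\theta+u/\sqrt n)-\log\pi_n(\theta)\}$, extended to a uniformly Lipschitz function on $\mathbb R^p$. Apply (\ref{lan}) at $\theta_t$. By concavity on the ball used in Lemma 5, and the assumption on the posterior, only $u=\tO(1)$ matters. There the posterior density is proportional to
$$
e^{-|u-U|^2/2}\big[1+n^{-1/2}\{\Pi(u)+g_n(u+te_1)\}+\tO(1/n)\big].
$$
For a cubic polynomial $f$, a direct calculation gives
$$
\Cov\{f(w+\mathcal N),1(w+\mathcal N>0)\}=\phi(w)\big[\{f(w)-f(0)\}/w+f'''/3\big].
$$
Integrate out $u_2,\dots,u_p$ and use Lemma 5. With $b_1=-k_{111}/3-\sum_{b\ge2}k_{1bb}/2$ we obtain
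$$
q_t=\Phi(r+n^{-1/2}b_1)+n^{-1/2}\Gamma(U)+\tO(1/n).
$$
Here $\Gamma(U)$ is the covariance of $g_n(u+te_1)$ and $1(u_1>0)$ when $u$ is normal with mean $U$ and identity covariance. The function $\Gamma$ is bounded and tame. So the event $q_t\le\Phi(x)$ is the event
$$
r+n^{-1/2}\{b_1+\Gamma(U)/\phi(x)\}\le x+\tO(1/n).
$$
At $\theta_t$ the value of $\delta$ is $\delta-\rho t+o(1)$. By (\ref{master}) and (\ref{EB}),
$$
\sqrt n\,[P_{\theta_t}\{q_t\le\Phi(x)\}-\Phi(x)]=\phi(x)\mathcal K(x+t)-E_x\Gamma(U^*)+o(1),
$$
where $\mathcal K(w)=b_0-b_1+\kappa_1\Phi\{(\rho w-\delta)/\sigma_0\}$.

Suppose that the left side tends to zero for all $x$ and $t$. Pass to a subsequence along which the constants converge and $g_n\to g$ locally uniformly. Let $\mathcal L(u)$ be the mean of $g(u,\cdot)$ when its last $p-1$ arguments are independent $N(0,2)$, and put $\bar{\mathcal L}(w)=E\mathcal L(w+\mathcal N)$. With $w=x+t$, the limit reads
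$$
\int_t^\infty\{\mathcal L(u)-\bar{\mathcal L}(w)\}\phi(u-w)\,du=\phi(w-t)\,\mathcal K(w)\qquad\text{for all }t,w .
$$
Differentiation in $t$ gives $\mathcal L(t)=\bar{\mathcal L}(w)+(t-w)\mathcal K(w)$. So $\mathcal L$ is affine with slope $\mathcal K(w)$ for every $w$, and $\mathcal K$ is constant. This contradicts $\kappa_1\rho\ne0$. \qed

\end{document}
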